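# A Converse Lyapunov Theorem for Memoryless Adaptive Schemes in Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A certainty equivalence controller usually updates its parameter estimate along the gradient of a Lyapunov function. Imran, Chen, Zhu and Fu observed that this gradient is seldom available to a single agent of a network. We ask whether any other update law can take its place. We consider controllable networks with matched uncertainty and at least two parameters per agent, and smooth laws that are linear in the regressor and have no state besides the estimate. If such a law converges for all parameters and all bounded regressor signals, then a nonempty group of agents follows the gradient of one function that is nonincreasing along the nominal motion. Their gains are inverse Hessians of convex functions.

Two graph criteria follow for laws that stop at consensus. Fully actuated agents admit such a distributed law, for some relative-state protocol with bounded solutions, exactly when the two-way links connect the network. Second-order agents under the standard linear protocol admit one that uses relative velocity exactly when the graph is detail balanced. For the stabilization of a single fully actuated system, linearity in the regressor is itself proved necessary.

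## I. Introduction

Consensus protocols for multi-agent systems (MASs) are normally designed for a nominal model, and uncertainty is treated afterwards. When the uncertainty is a regressor multiplied by an unknown constant vector, the certainty equivalence principle replaces the vector by an estimate. Since the work of Parks [2], the estimate has been updated along the gradient of a Lyapunov function of the nominal system. The constant adaptation gain may be replaced by the inverse Hessian of a convex function [3], [4].

On undirected graphs this design is distributed; see, for example, [5]. On directed graphs, local approximations of the gradient were combined with leakage in [6], at the cost of a residual error. Imran, Chen, Zhu and Fu [1] obtained asymptotic consensus by adding a state-dependent term to the estimate. Their scheme was extended to certain nonlinear parameterizations in [7]. Another successful approach equips each agent with a reference model [8].

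These designs enlarge the controller. The reason offered in [1] is that the plain certainty equivalence law has to follow a Lyapunov gradient, which is a centralized object. This is supported there by examples. It leaves open whether a different update law, perhaps with no Lyapunov proof at all, could succeed.

The necessity results closest to this question address something different. Hyperstability and converse passivity theorems [9], [10] show that a system must be passive if it tolerates every passive feedback. Averaging gives instability conditions for a prescribed gradient algorithm [11]. In online learning, closed loops have been used to determine the deviations against which mirror descent has no regret [12]. In each case the form of the update, or its passivity, is given in advance.

In this paper the form of the update is derived from convergence alone. We study smooth memoryless laws with at least two parameters per agent, and require one formula to work for every parameter value and every bounded regressor signal.

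- Theorem 3.1 treats controllable networks with matched uncertainty and laws linear in the regressor. It constructs a function whose gradient is followed by a nonempty group of agents.
- Theorem 3.2 treats fully actuated agents under a relative-state protocol with bounded solutions. If the law stops at consensus, the group is the whole network, and the law cannot use any link in one direction only.
- Theorem 3.3 removes the linearity assumption for the stabilization of one fully actuated system. It lists all convergent laws when bounded inputs give bounded states.
- Theorem 4.1 treats the second-order network of [1]. A law that stops at consensus and uses relative velocity exists if and only if the graph is detail balanced.

Several ideas in the proof are borrowed. Integrability is deduced from inaccessibility, as in Carathéodory's thermodynamics [13]. Multipliers are obtained by separating a cone generated by cycles, as in [14] and in the lossless S-procedure [15]. The Lyapunov function is the required supply of dissipativity theory [16], [17].

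## II. Preliminaries and Motivating Examples

Consider the network

$$\dot x_i=f_i(x)+B_ih_i(t)(w_i-\hat w_i),\qquad i=1,\dots,n. \tag{1}$$

Here $x_i\in\mathbb R^l$, the vector $x$ stacks the $x_i$, and $\dot x=f(x)$ is the nominal closed loop. The matrix $B_i\in\mathbb R^{l\times q_i}$ has full column rank, $h_i(t)\in\mathbb R^{q_i\times m_i}$ is a measured regressor, and $w_i\in\mathbb R^{m_i}$ is unknown. The network is *fully actuated* if every $B_i=I_l$.

A *memoryless law* is

$$\dot{\hat w}_i=\Psi_i(x,\hat w_i,h_i), \tag{2}$$

with $\Psi_i$ smooth, that is, $C^\infty$. It is *distributed* if $\Psi_i$ depends on $x$ only through the states of agent $i$ and its in-neighbors. As in [1], the objective is described by $\|x\|_R=\|Rx\|$ for a matrix $R\ne0$. For stabilization $R=I$. For consensus, $\ker R=\{x_1=\dots=x_n\}$.

**Definition 2.1.** The law (2) is *universal* if, for all $w_i$, all bounded measurable $h_i(\cdot)$ and all initial conditions, the solution of (1), (2) exists on $[0,\infty)$ and $\|x(t)\|_R\to0$.

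No stability, uniformity or boundedness of the estimates is required.

Write $z_i=w_i-\hat w_i$, $d_i=h_iz_i$ and $B=\operatorname{diag}(B_1,\dots,B_n)$, so that

$$\dot x=f(x)+Bd. \tag{3}$$

A *trajectory* is a solution of (3) on a compact interval of positive length with bounded measurable $d$.

**Assumption 1.** $f(x)=Ax+B\varphi(x)$, where $\varphi$ is smooth and $(A,B)$ is controllable.

**Remark 2.1.** The assumption holds for every fully actuated network with smooth $f$, and for the second-order network of [1]. Taking $\varphi(x)+d$ as the input makes (3) linear, which gives two properties.

- (P1) Any two states are joined by a trajectory.
- (P2) A small change in the end points of a trajectory can be accommodated, on the same interval, by uniformly small changes of $x$ and $d$.

The gradient scheme is

$$\dot{\hat w}_i=[\nabla^2\psi_i(\hat w_i)]^{-1}h_i^{\sf T}k_i(x), \tag{4}$$

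with $k_i=B_i^{\sf T}\nabla_{x_i}V$ for a nominal Lyapunov function $V$. Quadratic $\psi_i$ give the centralized scheme of [1]. Introduce the Bregman divergence

$$D_i=\psi_i(w_i)-\psi_i(\hat w_i)-\nabla\psi_i(\hat w_i)^{\sf T}z_i .$$

For any function $k_i$ and any $\psi_i$ with nonsingular Hessian, (4) gives

$$\dot D_i=-k_i(x)^{\sf T}d_i. \tag{5}$$

With $k_i=B_i^{\sf T}\nabla_{x_i}V$, the function $U=V+\sum_iD_i$ therefore satisfies

$$\dot U=\nabla V(x)^{\sf T}f(x). \tag{6}$$

**Example 2.1.** Let $L$ be the Laplacian of a connected undirected graph. Take $B=I$, $f=-(L\otimes I_l)x$, $V=x^{\sf T}(L\otimes I_l)x/2$ and $\psi_i=\|\hat w_i\|^2/2$. Then (4) is distributed and $\dot U=-\|f(x)\|^2$. Hence the $z_i$ and the disagreement are bounded, and Barbalat's lemma shows that the law is universal for consensus.

To show that a law is not universal, we prescribe $d_i$ and construct a regressor that produces it. Agent $i$ is said to *follow* $d_i$ if

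$$h_i=d_iz_i^{\sf T}/\|z_i\|^2. \tag{7}$$

Along a solution, (7) is a function of time. It is bounded if $d_i$ is bounded and $z_i$ stays away from zero.

**Example 2.2.** Take three scalar agents on a directed ring, with $k_i=x_i-x_{i+1}$ (indices modulo 3), $\dot x_i=-k_i+d_i$ and $\dot{\hat w}_i=\lambda h_i^{\sf T}k_i$, $\lambda>0$. Put $\theta_i=\omega t+2\pi i/3$. The motion $x_i=\cos\theta_i$ corresponds to

$$k_i=\tfrac32\cos\theta_i+\tfrac{\sqrt3}2\sin\theta_i,\qquad d_i=k_i-\omega\sin\theta_i .$$

The mean of $k_id_i$ is $3/2-\sqrt3\,\omega/4$, which is negative for $\omega>2\sqrt3$.

Let each agent follow this $d_i$. Since $\frac{d}{dt}\|z_i\|^2=-2\lambda k_id_i$, a large initial error never approaches zero and grows like $\sqrt t$. Thus, for every gain, arbitrarily small regressors can prevent consensus and make the estimates diverge.

The next section shows that failures of this kind are general.

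## III. A Converse Theorem for Adaptive Schemes

Equation (5) describes $D_i$ as a reservoir from which agent $i$ pays for the disturbance $d_i$. In Example 2.2, one periodic motion refills all reservoirs. We first show that an agent whose law is not of the form (4) has nothing to exhaust. We then show that a Lyapunov function must exist if no motion refills the reservoirs of the remaining agents.

**Theorem 3.1 (Converse Theorem).** *Suppose that Assumption 1 holds, every $m_i\ge2$, and every $\Psi_i$ is linear in $h_i$. If the law (2) is universal, there are a nonempty set $S$ of agents and an upper semicontinuous function $V:\mathbb R^{nl}\to\mathbb R$ with the following properties.*

*(i) For $i\in S$ the law has the form (4), with $\psi_i$ and $k_i$ smooth, $\nabla^2\psi_i>0$ and $k_i\not\equiv0$.*

*(ii) Set $k_i=0$ for $i\notin S$ and stack the $k_i$ into $k$. For every $x$, the function $\xi\mapsto V(x+B\xi)$ is smooth, with gradient $k(x+B\xi)$.*

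*(iii) $V$ is nonincreasing along the solutions of $\dot x=f(x)$.*

*In a fully actuated network, $V$ is therefore smooth, $k=\nabla V$ and $\nabla V^{\sf T}f\le0$.*

The proof uses two lemmas, both under the hypotheses of the theorem. Fix $x^*$ with $Rx^*\neq0$. A *cycle* is a trajectory from $x^*$ to $x^*$.

A *maneuver* of agent $i$ at $\bar x$ is a solution of

$$x_i'=B_ih_iz_i,\qquad \hat w_i'=\Psi_i(x,\hat w_i,h_i)$$

on a compact interval that starts and ends with $x=\bar x$. Here $h_i$ is bounded and the other agents are at rest. Since the laws are linear in the regressors, applying $h_i(t/\epsilon)/\epsilon$ to (1), (2), with the other regressors zero, reproduces the maneuver up to an error $O(\epsilon)$.

**Lemma 3.1.** *Each agent $i$ has at least one of the following types.*

*(F) There are $w_i\ne\hat w_i$ such that following any input leaves $\hat w_i$ constant.*

*(R) There is a finite list of states with the following property. For every cycle that visits them in order, there are a parameter $w_i$, an open set $\Omega_i\not\ni w_i$, a closed submanifold $M_i$ of $\Omega_i$ to which all fields $\Psi_i(x,\cdot,h_i)$ are tangent, and a nonempty compact set $K_i\subset M_i$. From any $\hat w_i\in K_i$, the agent can follow the cycle, inserting finitely many maneuvers at those visits, so that $\hat w_i$ stays in $M_i$ and ends in the interior of $K_i$ relative to $M_i$.*

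*(G) The law has the form (4), with $\psi_i$ and $k_i$ smooth, $\nabla^2\psi_i$ everywhere nonsingular, and $k_i\not\equiv0$.*

The proof is given in the Appendix. Assign one type to each agent. For an agent of type (G), the Hessian has constant signature. Let $P$ be the set of such agents with definite Hessian and $Q$ the set with indefinite Hessian. Changing the signs of $\psi_i$ and $k_i$ together, we may assume $\nabla^2\psi_i>0$ for $i\in P$.

For $i\in P\cup Q$, define the *supply* over a cycle $\sigma$ by

$$E_i(\sigma)=\int_\sigma k_i(x)^{\sf T}d_i\,dt .$$

It is additive under concatenation of cycles.

**Lemma 3.2.** *No cycle has $E_i<0$ for all $i\in P$. In particular, $P$ is nonempty.*

*Proof:* We first examine the range of $D_i$ over all pairs $(w_i,\hat w_i)$. Suppose it is bounded below. Then $\psi_i(w)-y^{\sf T}w$ is bounded below for each $y$ in the range of $\nabla\psi_i$, and this range is open. Perturbing $y$ along the coordinate axes shows that the function tends to infinity with $\|w\|$. It has a minimum, so $\nabla^2\psi_i>0$. The same argument applies to $-\psi_i$. Hence $D_i$ is unbounded above for $i\in P$, and unbounded in both directions for $i\in Q$.

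Suppose a cycle $\sigma$ has $E_i(\sigma)<0$ for all $i\in P$. Let $Q'$ consist of the agents in $Q$ whose supply is nonzero on some cycle, and choose one such cycle for each of them. By (P1), some cycle visits the lists of all agents of type (R). Append copies of the chosen cycles to obtain a cycle $\sigma'$ with $E_i(\sigma')\ne0$ for all $i\in Q'$. This is possible because the numbers of copies need only avoid finitely many affine hyperplanes.

Let $\bar\sigma$ be $\sigma'$ followed by sufficiently many copies of $\sigma$. Then

$$E_i(\bar\sigma)<0\quad(i\in P),\qquad E_i(\bar\sigma)\ne0\quad(i\in Q'). \tag{8}$$

For the agents of type (R), take the $w_i$ and $K_i$ associated with $\bar\sigma$, and let $K$ be the product of the $K_i$. Initialize the agents of type (F) as in Lemma 3.1.

Starting from $x^*$ and a point of $K$, define a *round* as follows. All agents follow the input of $\sigma'$. At the designated visits they pause, and the maneuvers for that point of $K$ are run one at a time on the time scale $\epsilon$. The agents then follow the remainder of $\bar\sigma$, adjusted by (P2) to end exactly at $x^*$. Each round is thus a cycle.

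As $\epsilon\to0$, the round approaches the ideal motion described in (R). Agents of type (G) have $d_i=0$ during maneuvers, so their supplies approach $E_i(\bar\sigma)$. For small $\epsilon$, the signs in (8) are preserved. Also, each estimate of type (R) stays in $\Omega_i$, hence in $M_i$ by tangency, and ends in $K_i$.

By continuous dependence, the same maneuver regressors and the same $\epsilon$ work on a neighborhood in $K$ of the starting point. Finitely many such neighborhoods cover $K$. Rounds can therefore be repeated indefinitely, with uniform bounds on their durations, on $x$ and $d$, and on the regressors of types (F) and (R).

It remains to bound the regressors of type (G). The signals $x$ and $d$ just constructed do not depend on the estimates of these agents. For $i\in P$ every round has negative supply. For $i\in Q'$ the supplies have a fixed sign, and for $i\in Q\setminus Q'$ they vanish. So $\int_0^tk_i^{\sf T}d_i\,dt$ is bounded above for $i\in P$, and bounded on at least one side for $i\in Q$.

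By (5) and the first paragraph, we can choose $w_i$ and $\hat w_i(0)$ so that $|D_i|\ge1$ throughout. Then $z_i$ stays away from zero and (7) is bounded.

If an estimate escapes in finite time, extend the regressors by zero beyond that time. Otherwise $x$ returns to $x^*$ at arbitrarily large times. Both cases contradict universality. ∎

*Proof of Theorem 3.1:* The set of vectors $(E_i(\sigma))_{i\in P}$ is closed under addition and misses the open negative orthant. Its convex hull also misses that orthant. Otherwise we could take rational weights and clear denominators to obtain a cycle excluded by Lemma 3.2.

By separation, there are $c_i\ge0$, not all zero, with $\sum_{i\in P}c_iE_i(\sigma)\ge0$ for every cycle. Let $S=\{i\in P:c_i>0\}$. For $i\in S$, multiply $\psi_i$ and $k_i$ by $c_i$, which leaves the law unchanged. This gives (i). With $k$ as in (ii),

$$\int_\sigma k(x)^{\sf T}d\,dt\ge0\quad\text{for every cycle }\sigma. \tag{9}$$

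Define $V(x)$ as the infimum of $\int k^{\sf T}d\,dt$ over all trajectories from $x^*$ to $x$. Such trajectories exist by (P1). Closing them with one fixed return trajectory and using (9) shows that $V(x)$ is finite. By (P2), $V$ is upper semicontinuous. Concatenation gives

$$V(x(T))\le V(x(0))+\int_0^Tk(x)^{\sf T}d\,dt \tag{10}$$

along every trajectory. Taking $d=0$ proves (iii).

Finally, fix $x$ and $\xi$. Solve (3) with $d=\xi/\epsilon$ backward from $x+B\xi$ for a time $\epsilon$. The resulting initial state tends to $x$ as $\epsilon\to0$. From (10) and upper semicontinuity,

$$V(x+B\xi)-V(x)\le\int_0^1k(x+sB\xi)^{\sf T}\xi\,ds .$$

Exchanging the two end points gives the reverse inequality. Equality for all $x$ and $\xi$ proves (ii). ∎

**Remark 3.1.** The set $S$ can be a proper subset. Take two scalar agents $\dot x_i=-x_i+d_i$ with $R=I$, $\Psi_1=h_1^{\sf T}x_1$ and $\Psi_2=h_2^{\sf T}(x_2+\chi(x_1))$, where $\chi\not\equiv0$ is smooth and vanishes near zero. The extra term acts only for a finite time, so the law is universal. However, it is not a joint gradient law.

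In consensus problems this exception disappears. We say that a law *stops at consensus* if all $\Psi_i$ vanish whenever $x_1=\dots=x_n$.

**Assumption 2.** The network is fully actuated, $n\ge2$, and the objective is consensus. The smooth function $f$ depends only on the differences $x_i-x_j$, satisfies $f(0)=0$, and all solutions of $\dot x=f(x)$ are bounded for $t\ge0$.

**Theorem 3.2 (Consensus Networks).** *Suppose that Assumption 2 holds and every $m_i\ge2$. Let (2) be universal, linear in the regressors, and stop at consensus. Then all agents use (4) with $\nabla^2\psi_i>0$ and $k_i=\nabla_{x_i}V$. The smooth function $V$ vanishes at consensus, is positive elsewhere, and satisfies $\nabla V^{\sf T}f\le0$.*

*Moreover, $\Psi_i$ depends on $x_j$ if and only if $\Psi_j$ depends on $x_i$, and these pairs form a connected graph. Consequently, a directed graph admits a distributed protocol satisfying Assumption 2, together with a distributed law of this kind, if and only if its two-way links connect all agents.*

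*Proof:* Apply Theorem 3.1, and join $i$ to $j$ when $\partial^2V/\partial x_i\partial x_j\not\equiv0$. Agents outside $S$ are isolated in this graph, so it has a connected component $C\subset S$. The laws in $C$ depend only on states in $C$. They therefore vanish whenever the agents in $C$ agree.

Suppose $C$ is not the whole network, and fix $b\neq0$ in $\mathbb R^l$. During a *kick*, the agents in $C$ follow $d_i=b-f_i(x)$ for a time $\tau$, and the other regressors are zero.

A kick from a consensus state gives all agents in $C$ the velocity $b$, while the others start with velocity zero. No estimate moves. For small $\tau$, the kick ends with $\|x\|_R=2\delta>0$. By translation invariance, $\tau$, $\delta$ and $d$ are the same for all consensus states.

Start with $\|z_i\|=2$, and alternate kicks with waiting periods in which all regressors vanish. While waiting, $x$ is bounded and approaches the consensus subspace. It thus comes arbitrarily close to some consensus state. Begin the $r$th kick so close to this state that it ends with $\|x\|_R\ge\delta$, changes each estimate by less than $2^{-r}$, and has $d$ within one of its ideal value.

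Then $\|z_i\|\ge1$ throughout, the regressors are bounded, and consensus fails. Hence $C$ is the whole network. The statement about dependence follows from the symmetry of $\nabla^2V$.

The gradient of $V$ vanishes on the consensus subspace, so we may normalize $V=0$ there. Nominal solutions are bounded and approach this subspace, which gives $V\ge0$. If $V(x)=0$ at another state, then $\nabla V(x)=0$. Following $d=-f(x)$ would make that state an equilibrium, contrary to universality.

The necessity of the graph condition is now clear. For sufficiency, apply Example 2.1 to the two-way links. ∎

For a single system, linearity in the regressor need not be assumed. The following lemma is proved in the Appendix.

**Lemma 3.3.** *Let $n=1$, $B=R=I$ and $m\ge2$, with $f$ smooth. Every universal memoryless law is linear in $h$.*

**Theorem 3.3 (Classification).** *In the setting of Lemma 3.3, every universal memoryless law has the form*

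$$\dot{\hat w}=[\nabla^2\psi(\hat w)]^{-1}h^{\sf T}\nabla V(x), \tag{11}$$

*where $V$ and $\psi$ are smooth and*

- *$V(0)=0$, while $V>0$ and $\nabla V^{\sf T}f<0$ for $x\ne0$;*
- *$\nabla^2\psi>0$, and for each $w$ the divergence $D$ has compact sublevel sets as a function of $\hat w$.*

*Conversely, if $\dot x=f(x)+d$ has bounded solutions for bounded inputs, every such law is universal.*

*Proof:* Lemma 3.3 and Theorem 3.1 give (11) with $\nabla^2\psi>0$ and $\nabla V^{\sf T}f\le0$. When the system follows $d$,

$$\dot{\hat w}=(\nabla V^{\sf T}d)\,Z(\hat w),\qquad Z=[\nabla^2\psi]^{-1}z/\|z\|^2. \tag{12}$$

If $\nabla V^{\sf T}f=0$ at some $x\ne0$, following $d=-f(x)$ gives an equilibrium there. Thus $V$ decreases strictly along nonzero nominal solutions. These tend to the origin, so $V-V(0)$ is positive definite.

No integral curve of $Z$ escapes to infinity in finite time, in either direction. To see this, start at some $x^*\neq0$ and apply $d=\pm\nabla V(x^*)$ briefly. The integral of $\nabla V^{\sf T}d$ then runs from $0$ to $\pm\delta$ for some $\delta>0$. By (12), an estimate placed on an escaping curve within $\delta$ of its escape time would escape under a bounded regressor.

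The function $D$ increases along rays from $w$, so $\{D\le c\}$ is compact for small $c>0$. It decreases at unit rate along $Z$. For $c'>c$, the set $\{c\le D\le c'\}$ is therefore the image of $\{D=c\}\times[0,c'-c]$ under the backward flow of $Z$, and is compact.

Conversely, (6) bounds $D$, hence $\hat w$, $d$, $x$ and $\dot x$. It also shows that $\nabla V^{\sf T}f$ is integrable along the solution. Barbalat's lemma gives $x\to0$. ∎

**Remark 3.2.** The condition $m\ge2$ is needed. Let $m=1$, $f=-x$, $y=\|x\|^2/2$ and $\Psi=g(y,\hat w)h^{\sf T}x$, with $g:\mathbb R^2\to[1,2]$ smooth. Define $U(y,\hat w)$ as the value at $\hat w=w$ of the solution of $dy/d\hat w=(w-\hat w)/g$ through $(y,\hat w)$. Then $U\ge y+z^2/4$, $\partial_yU>0$ and $\dot U=-2y\,\partial_yU$. The law is universal, although $g$ need not factor as (11) requires.

**Remark 3.3.** The absence of memory is also needed for the graph criterion. For $f=-Lx$ and $B=I$, add the standard predictor $\dot{\hat x}_i=f_i(x)+e_i$ with $e_i=x_i-\hat x_i$, and use $\dot{\hat w}_i=h_i^{\sf T}e_i$. Then $\dot e_i=-e_i+d_i$, so $e\to0$. Since $\dot{\hat x}=-L\hat x+(I-L)e$, consensus follows on every graph with a directed spanning tree.

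## IV. Network of Second-Order Uncertain Dynamics

Consider $n\ge2$ agents under the nominal protocol of [1]:

$$\begin{aligned}\dot p_i&=v_i,\\ \dot v_i&=\alpha_1p_i+\alpha_2v_i-\gamma_1L_ip-\gamma_2L_iv+h_i(t)(w_i-\hat w_i).\end{aligned} \tag{13}$$

Here $p_i,v_i\in\mathbb R$, $h_i\in\mathbb R^{1\times m_i}$ and $L_ip=\sum_ja_{ij}(p_i-p_j)$ with $a_{ij}\ge0$. The objective is consensus in both $p$ and $v$.

**Assumption 3.** The graph has a directed spanning tree. For each nonzero eigenvalue $\lambda$ of its Laplacian $L$, the polynomial $s^2+(\gamma_2\lambda-\alpha_2)s+\gamma_1\lambda-\alpha_1$ is Hurwitz.

This is the condition for nominal consensus used in [1]. With the measurements allowed there, a memoryless law that is linear in the regressor reads

$$\dot{\hat w}_i=G_i(p_i,v_i,L_ip,L_iv,\hat w_i)\,h_i^{\sf T}, \tag{14}$$

where $G_i$ is a smooth square matrix function. We call it *admissible* if each $G_i$ vanishes when its third and fourth arguments vanish, and is not independent of its fourth argument. Thus adaptation stops at consensus and makes some use of relative velocity.

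The graph is *detail balanced* if there are $c_i>0$ with $c_ia_{ij}=c_ja_{ji}$ for all $i,j$.

**Theorem 4.1.** *Suppose that Assumption 3 holds and every $m_i\ge2$. The network (13) has a universal admissible law if and only if its graph is detail balanced.*

*Proof:* Suppose such a law exists. We first show that the graph is strongly connected. Otherwise some nonempty proper set $C$ of agents has no in-neighbor outside $C$. Start at $p=v=0$, let the agents in $C$ follow $d_i=1$, and set the other regressors to zero. The agents in $C$ stay in agreement, so their estimates and regressors are constant. For $i\in C$ and $j\notin C$, consensus would imply both $v_i-v_j\to0$ and $\dot v_i-\dot v_j\to1$, which is impossible.

Now apply Theorem 3.1. For $i\in S$, we have $G_i=k_i(x)[\nabla^2\psi_i]^{-1}$. Each agent has an in-neighbor, so its four measurements are linearly independent functions of $x$. Hence $k_i$ is a smooth function of these measurements.

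Let $c_i$ be the derivative of $k_i$ with respect to $L_iv$, and put $c_i=0$ for $i\notin S$. By admissibility, we can fix a state at which some $c_i\neq0$. By Theorem 3.1(ii), $k$ is a gradient in $v$. Therefore, for $i\ne j$,

$$c_ia_{ij}=-\frac{\partial k_i}{\partial v_j}=-\frac{\partial k_j}{\partial v_i}=c_ja_{ji}.$$

If $c_i\ne0$ and $a_{ij}>0$, then $c_j$ is nonzero and has the sign of $c_i$. Strong connectivity propagates this sign to all agents, so the graph is detail balanced.

Conversely, suppose the graph is detail balanced. Then $L$ is self-adjoint and positive semidefinite for the inner product $\sum_ic_ip_iq_i$, and its kernel is the consensus line. Let $y_\nu$ be the coordinates of $p$ along orthonormal eigenvectors with eigenvalues $\lambda_\nu>0$.

By Assumption 3, the numbers $a_\nu=\gamma_1\lambda_\nu-\alpha_1$ and $b_\nu=\gamma_2\lambda_\nu-\alpha_2$ are positive. Choose $0<\epsilon<\min_\nu b_\nu$ and set

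$$V=\sum_\nu\lambda_\nu\Big[\tfrac12\dot y_\nu^2+\epsilon y_\nu\dot y_\nu+\tfrac12(a_\nu+\epsilon b_\nu)y_\nu^2\Big].$$

This function is positive definite in the disagreement, and $\partial V/\partial v_i=c_i(L_iv+\epsilon L_ip)$. Take the admissible law $G_i=(L_iv+\epsilon L_ip)I$. Then $U=V+\sum_ic_i\|z_i\|^2/2$ satisfies

$$\dot U=-\sum_\nu\lambda_\nu\big[(b_\nu-\epsilon)\dot y_\nu^2+\epsilon a_\nu y_\nu^2\big].$$

The closed loop is linear in $(p,v,z)$ with bounded coefficients, so its solutions exist for all $t\ge0$. The quantities $z_i$, $y_\nu$, $\dot y_\nu$ and $\ddot y_\nu$ are bounded. Barbalat's lemma gives consensus. ∎

**Remark 4.1.** A single one-way link violates detail balance. On such a graph, including the six-agent graph simulated in [1], no choice of nonlinear matrix gains makes an admissible law universal. The scheme of [1] lies outside the class (2), because its control uses $\hat w_i-\beta_i(x_i)$ and is constructed for a given function $h_i(x_i)$.

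## V. Conclusion

Under the stated hypotheses, a memoryless adaptive law that converges for all bounded regressors must contain a Lyapunov gradient. In consensus networks, the symmetry of second derivatives then restricts the communication graph. This turns the motivation of [1] into a theorem and identifies the graphs on which a larger controller is unavoidable within the classes considered.

The results use the full range of parameters and regressor signals. They do not cover laws tailored to one regressor, laws that use a known parameter bound, or laws in which agents exchange estimates.

## VI. Appendix

We use Frobenius' theorem and the following three published results.

- *Chow's theorem* [18]. If smooth vector fields and their iterated brackets span every tangent space of a connected manifold, any two points are joined by finitely many forward or backward flows of these fields.
- *Infinite-time relaxation* [19], in a special case. If a convex combination of finitely many smooth vector fields vanishes at a point, some solution that switches measurably among these fields stays in any prescribed neighborhood of the point for all $t\ge0$.
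- *Equilibria of dissipative systems* [20, Sec. 3.4]. If all solutions of a smooth vector field on $\mathbb R^m$ exist for $t\ge0$ and eventually remain in one bounded set, the field has a zero.

*Proof of Lemma 3.1:* We drop the agent index. Let $\mathcal G(\hat w)$ be the span, over all $x$ and $\xi\in\mathbb R^q$, of the $m\times m$ matrices representing the maps

$$a\mapsto\Psi(x,\hat w,\xi a^{\sf T}).$$

Let $\Delta(\hat w)$ be the sum of their ranges. It is the span of all vectors $\Psi(x,\hat w,h)$.

**Case 1: $\dim\mathcal G\ge2$ somewhere.** Ranks are lower semicontinuous. Hence there is an open set on which $\dim\mathcal G\ge2$, and on which both $\Delta$ and the distribution generated from it by Lie brackets have constant rank. Fix $\hat w^0$ in this set.

We claim that, for some unit vector $z^0$, the vectors $Ga$ with $G\in\mathcal G(\hat w^0)$ and $a\perp z^0$ span $\Delta(\hat w^0)$. Otherwise, for each $z\ne0$ there is a nonzero $\lambda_z\in\Delta(\hat w^0)$ such that

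$$\lambda_z^{\sf T}G=\ell_z(G)\,z^{\sf T}\quad\text{for all }G\in\mathcal G(\hat w^0).$$

The linear functional $\ell_z$ is nonzero because $\lambda_z\in\Delta(\hat w^0)$. Letting $z$ run through the coordinate vectors $e_j$, this identity shows that the $\lambda_{e_j}$ are independent. They form a basis of $\mathbb R^m$.

For $\mathbf 1=\sum_je_j$, write $\lambda_{\mathbf 1}=\sum_jc_j\lambda_{e_j}$. Comparing components gives $\ell_{\mathbf 1}=c_j\ell_{e_j}$, with $c_j\ne0$, for every $j$. Any $G\in\ker\ell_{\mathbf 1}$ is thus annihilated by a basis and is zero. This contradicts $\dim\mathcal G\ge2$ and proves the claim.

Consequently, finitely many fields $Y_r=\Psi(x^r,\cdot,h^r)$ with $h^rz^0=0$ span $\Delta$ near $\hat w^0$. By Frobenius' theorem, their bracket distribution has a connected integral manifold $M$ through $\hat w^0$ that is closed in a small bounded neighborhood $\Omega$. Every field $\Psi(x,\cdot,h)$ is tangent to $M$.

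Let $K$ be a compact neighborhood of $\hat w^0$ in $M$. By Chow's theorem, each point of $K$ is carried to $\hat w^0$ within $M$ by a sequence of flows of the $\pm Y_r$. By compactness, $K$ is a finite union of compact sets, each carried into the relative interior of $K$ by one such sequence. List the states $x^r$ in the order in which they are used, one sequence after another.

Given a cycle that visits this list, put $w=\Lambda z^0$. Replace each flow of $\pm Y_r$ by the maneuver at $x^r$ with

$$h=\pm h^r\big(I-zz^{\sf T}/\|z\|^2\big).$$

It leaves $x$ fixed, since $hz=0$. As $\Lambda\to\infty$, this regressor tends to $\pm h^r$ uniformly on $\Omega$, while the regressor (7) used between visits is $O(1/\Lambda)$. For large $\Lambda$, the requirements of type (R) are met.

**Case 2: $\dim\mathcal G\le1$ everywhere, and some $\mathcal G(\hat w^0)$ contains no invertible matrix.** The elements of $\mathcal G(\hat w^0)$ have a common unit null vector $a$. For $w=\hat w^0+a$, the regressor (7) is $da^{\sf T}$, and the update vanishes. The agent has type (F).

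**Case 3: every $\mathcal G(\hat w)$ is spanned by one invertible matrix.** These lines form a smooth line bundle over $\mathbb R^m$, which is trivial. Hence

$$\Psi=\Gamma(\hat w)h^{\sf T}k(x,\hat w),$$

with $\Gamma$ smooth and invertible, $k$ smooth, and $k(\cdot,\hat w)\not\equiv0$ for each $\hat w$.

Fix $\bar x$ and $\xi$. Let $x(s)$ be obtained from $\bar x$ by adding $sB\xi$ to the agent's own state. Put $\kappa(s,\hat w)=\xi^{\sf T}k(x(s),\hat w)$, and let $N=\Gamma^{-1}/\kappa$ where $\kappa\ne0$. With $h=\xi(Nu)^{\sf T}$, the maneuver equations become

$$\hat w'=u,\qquad s'=\eta^{\sf T}u,\qquad \eta=N^{\sf T}z .$$

Write $\partial_j=\partial/\partial\hat w_j$ for derivatives in the components of the estimate. The control fields are $X_j=\partial_j+\eta_j\partial_s$. Since $\partial_s\eta$ is a multiple of $\eta$, the terms containing $\partial_s\eta$ cancel in their brackets. Thus $[X_i,X_j]=C_{ij}\partial_s$, where

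$$C_{ij}=N_{ji}-N_{ij}+\sum_rz_r(\partial_iN_{rj}-\partial_jN_{ri}).$$

Consider the identities

$$\partial_iN_{rj}=\partial_jN_{ri},\qquad N_{ij}=N_{ji}. \tag{15}$$

Suppose one of them fails for some $\bar x$, $\xi$ and $\hat w^0$. Shifting $\bar x$, we may assume that it fails at $s=0$. If the first fails, take $w=\Lambda e_r$. Then $C_{ij}\ne0$ on a fixed set $(-\delta,\delta)\times\Omega$ for all large $\Lambda$, where $\Omega$ is a ball about $\hat w^0$. If the first always holds and the second fails, the same conclusion holds for every $w$.

In either situation, Chow's theorem provides a maneuver at $\bar x$ that takes any estimate in $\Omega$ to $\hat w^0$. Following a given cycle moves the estimate by $O(1/\|w\|)$. Taking $\|w\|$ large, the agent has type (R), with the list $\{\bar x\}$, $M=\Omega$, and $K$ a smaller closed ball about $\hat w^0$.

It remains to treat the case in which (15) always holds. Let $\kappa_1(\hat w)$ and $\kappa_2(\hat w)$ correspond to two choices of $(\bar x,\xi)$ at $s=0$. On a ball where $\kappa_1\ne0$, put $\rho=\kappa_2/\kappa_1$.

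Where $\rho\ne0$, we have $N_1=\rho N_2$. The first identity in (15) then makes $\nabla\rho$ parallel to every row of $N_2$. There are $m\ge2$ independent rows, so $\nabla\rho=0$. Thus $\nabla(\rho^2)=0$ on the whole ball, and $\rho$ is constant there.

It follows that the line spanned by the function $k(\cdot,\hat w)$ is locally independent of $\hat w$, and hence globally so. After absorbing a smooth nonvanishing scalar into $\Gamma$, we have $k=k(x)$. Now (15) says that $\Gamma^{-1}$ is a symmetric Jacobian on $\mathbb R^m$. It is therefore a Hessian, and the agent has type (G). ∎

*Proof of Lemma 3.3:* Fix $x^*\ne0$. Universality with $h=0$ gives $f^*=f(x^*)\ne0$. The relaxation theorem gives the following property.

(N) If $c_j>0$ and $\sum_jc_j\Psi(x^*,\hat w,h_j)=0$, then $f^*$ is not in the range of $\sum_jc_jh_j$.

Indeed, otherwise normalize $\sum_jc_j=1$ and choose $w$ with $\sum_jc_jh_jz=-f^*$. A convex combination of the closed-loop fields vanishes at $(x^*,\hat w)$. Some solution with regressor values in $\{h_j\}$ then remains near $x^*$ forever.

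Put $g(\hat w,a)=\Psi(x^*,\hat w,-f^*a^{\sf T})$. By (N), $g\neq0$ whenever $a\ne0$. We claim that, for each $w$, the vector $g(w,a)$ takes every direction as $a$ runs over the unit sphere.

Suppose it misses a direction. With this $w$ as the true parameter, holding $x=x^*$ by following $d=-f^*$ gives

$$\dot{\hat w}=F(\hat w)=g(\hat w,z/\|z\|^2).$$

On the sphere $\|z\|=1$, the maps $g(w-sz,z)$, $0\le s\le1$, deform $g(w,\cdot)$ into $F$ without vanishing. Hence the restriction of $F$ to this sphere is null-homotopic in $\mathbb R^m\setminus\{0\}$. Extending over the ball and smoothing gives a nowhere vanishing smooth field $\tilde F$ that equals $F$ for $\|z\|\ge2$.

No maximal solution of $\tilde F$ can remain in $\|z\|\ge2$ from some time on. It would give a closed-loop solution with bounded regressor that either escapes or keeps $x=x^*$ forever. So every solution exists for all $t\ge0$ and visits the ball $\mathcal B=\{\|z\|<2\}$ at arbitrarily large times.

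By compactness, there is $T$ such that every solution starting in $\overline{\mathcal B}$ visits $\mathcal B$ during $[1,T]$. All solutions therefore end up in the compact set swept out by $\overline{\mathcal B}$ in time $T$. It follows that $\tilde F$ has a zero. This contradiction proves the claim.

Now fix $\hat w$, and let $\sum_jc_jh_j=0$ with $c_j>0$. Suppose $v=\sum_jc_j\Psi(x^*,\hat w,h_j)\neq0$. By the claim, $g(\hat w,a)=-\beta v$ for some unit vector $a$ and some $\beta>0$.

Give the regressors $h_j$ the weights $\beta c_j$, and give $-f^*a^{\sf T}$ the weight one. The weighted updates sum to zero, while the weighted regressors sum to $-f^*a^{\sf T}$. This contradicts (N), so $v=0$.

Applying this conclusion to $\{h,-h\}$ and to $\{h,h',-h-h'\}$ shows that $\Psi(x^*,\hat w,\cdot)$ is odd and additive. Being continuous, it is linear. Continuity extends the result to $x^*=0$. ∎
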